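# Probably Approximately Correct Federated Learning with Few Examples per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy against an untrusted server can make federated learning exponentially inefficient. If each client holds one example, some classes $\mathcal H$ of VC dimension two require about $\sqrt{|\mathcal H|}$ clients. If each client holds $\mathrm{poly}(\log|\mathcal H|)$ examples, about $\log|\mathcal H|$ clients are known to suffice. How much local data does it take to remove the exponential cost? We show that the answer is the VC dimension $d$, up to a factor $\log\log|\mathcal H|$. Every finite class can be learned properly and agnostically, in one round, from one locally private bit per client, when each client holds $O(d\log\log|\mathcal H|)$ examples. At fixed accuracy and privacy, the number of clients is $(\log|\mathcal H|)^{O(d\log\log|\mathcal H|)}$. With a number of examples per client that does not depend on $|\mathcal H|$ at all, $\exp(O((\log|\mathcal H|)^{c}))$ clients suffice, for any fixed $c>0$ and fixed $d$. With $m<d$ examples per client, $\Omega(|\mathcal H|^{1-m/d})$ clients can be necessary. The main step shows that independent clients can arrive at exactly the same accurate hypothesis from very few examples.

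**Keywords:** Federated learning, PAC learning, Local differential privacy, VC dimension, Trade-off

## 1 Introduction

A federated learning (FL) system has to keep each client's data from the server, return an accurate model, and do so with limited data and communication. Zhang et al. (2023) proposed to measure these competing demands in one unit, the sample complexity of PAC learning, and bounded the trade-off for mechanisms that distort or encrypt gradients. We ask what the best trade-off is over all mechanisms, for an arbitrary hypothesis class.

In FL, sample complexity has two parts: the number $K$ of clients and the number $m$ of examples on each client. For a class $\mathcal H$, the design problem is

$$
\min\ K\quad\text{subject to}\quad \text{privacy loss}\le\varepsilon,\quad \text{excess error}\le\alpha,\quad \text{examples per client}\le m. \tag{1}
$$

The two ends of problem (1) are understood. At $m=1$, learning with an untrusted server is equivalent to statistical query learning (Kasiviswanathan et al., 2011). It can then require $|\mathcal H|^{\Omega(1)}$ clients, even at VC dimension two (Feldman, 2017). At $m=\mathrm{poly}(\log|\mathcal H|)$, about $\log|\mathcal H|$ clients suffice (Ghazi et al., 2021).

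The regime between these ends is the typical one in cross-device FL, where clients are numerous and each holds little data. Without privacy, the data requirement is governed by the VC dimension $d$, which can be far smaller than $\log|\mathcal H|$. We show that $d$ also governs, almost exactly, how much local data makes problem (1) tractable.

Our contributions are the following.

- We prove that every finite class can be learned in one round, from one private bit per client, with $O(d\log\log|\mathcal H|)$ examples per client. For fixed $d$, the number of clients is quasi-polynomial in $\log|\mathcal H|$. This is the endpoint of a trade-off in which every $O(d)$ further local examples halve the exponent of $|\mathcal H|$ (Theorem 5.2(a)).
- We prove that a number of local examples depending only on $d$ and $\alpha$ already gives $|\mathcal H|^{o(1)}$ clients. Here the local rule is explicit: take the first consistent hypothesis in a shared random order (Theorem 5.2(b)).
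- We deduce that, at bounded VC dimension, every proper pure-private learner with a trusted curator can be replaced by a protocol with an untrusted server. The protocol uses logarithmically many examples per client and quasi-polynomially many clients (Corollary 6.1).

The table gives the resulting picture for fixed $\alpha$ and $\varepsilon$, with $L=\ln|\mathcal H|$. The first row adapts an example of Feldman and Ghazi (2017).

| Examples per client | Number of clients | Source |
|---|---|---|
| $m<d$ | $\Omega(e^{(1-m/d)L})$ for some classes | Theorem 5.3 |
| $\widetilde O(d^{s+1})$, any fixed $s\ge1$ | $\exp(O_{d,s}(L^{1/(s+1)}))$ for every class | Theorem 5.2(b) |
| $O(d\log L)$ | $L^{O(d\log L)}$ for every class | Theorem 5.2(a) |
| $\mathrm{poly}(L)$ | $\widetilde O(L)$ for every class | Ghazi et al. (2021) |

Section 2 fixes the model and previews the results, and Section 3 reviews earlier work. Section 4 shows that independent clients can agree on a hypothesis. Section 5 turns agreement into a private protocol and gives the lower bound. Section 6 discusses consequences. The proofs are in the appendices.

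## 2 Preliminary

### 2.1 Learning scenario setting

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be finite. Throughout, $d\ge1$ is an upper bound on its VC dimension and $L\ge2$ is an upper bound on $\ln|\mathcal H|$. After identifying points that no hypothesis distinguishes, we may assume that $\mathcal Z=\mathcal X\times\{0,1\}$ is finite. For $z=(x,y)$ and a distribution $D$ on $\mathcal Z$, write

$$
\ell(h,z)=\mathbf 1[h(x)\ne y],\qquad \mathrm{err}_D(h)=\mathbb E_{z\sim D}\,\ell(h,z),\qquad \mathrm{opt}_D=\min_{h\in\mathcal H}\mathrm{err}_D(h).
$$

The *excess error* of $h$ is $\mathrm{exc}_D(h)=\mathrm{err}_D(h)-\mathrm{opt}_D$.

Each of $K$ clients holds independent examples from an unknown distribution $D$. No assumption is made on $D$. A one-round protocol has three steps:

- A random string is made public.
- Each client sends one message, computed from this string, its own examples and its own coins.
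- The server outputs $\widehat h\in\mathcal H$.

The protocol *$(\alpha,\beta)$-learns* $\mathcal H$ if $\Pr[\mathrm{exc}_D(\widehat h)\le\alpha]\ge1-\beta$ for every $D$. We take $\alpha,\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. We count examples, clients and uploaded bits. We do not count computation or public randomness.

### 2.2 Threat model

The attacker is the server. It sees all messages, has unlimited computing power, and may collude with all clients but one.

**Definition 2.1 (Local Privacy).** A protocol is *$\varepsilon$-locally private* if, for every value of the public string, replacing a client's entire dataset changes the probability of each message of that client by a factor of at most $e^{\varepsilon}$.

This is user-level local differential privacy. It needs no secure aggregation and no cryptographic assumption, and it holds even if the server chooses the public string maliciously.

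### 2.3 Main Results

1. **Q:** Can clients who hold few examples, and do not communicate, compute exactly the same accurate hypothesis?

   **A:** Yes. A small but detectable fraction of them can. See Theorems 4.1 and 4.2.

2. **Q:** Can the server find this hypothesis without violating privacy?

   **A:** Yes, from one bit per client, at a cost polynomial in the inverse of that fraction. See Theorem 5.1.

3. **Q:** How much local data removes the exponential cost of an untrusted server?

   **A:** In the worst case, at least $d$ examples per client. For every class, at most $O(d\log\log|\mathcal H|)$. See Theorems 5.2 and 5.3.

## 3 Related Work

### 3.1 Privacy-utility-efficiency trade-off

Zhang et al. (2023) relate reconstruction error, utility loss and training set size through the amount of distortion a client applies. We keep their use of sample complexity as the common unit, and optimize over protocols.

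With several examples per client, the analogue of a statistical query is an *$m$-wise* query, which approximates the mean of a bounded function of $m$ examples. Feldman and Ghazi (2017) showed that $(m+1)$-wise queries can be exponentially stronger than $m$-wise queries, for every $m$. Their classes are hyperplanes over finite fields, with VC dimension growing with $m$. Our results imply that such growth is unavoidable (Corollary 6.2).

The closest upper bound is due to Ghazi et al. (2021). They use correlated sampling to make most clients output the same hypothesis, which is then identified privately. Their local sample size is polynomial in the probabilistic representation dimension (Beimel et al., 2013), which can be of order $\log|\mathcal H|$ even when $d=1$ (Feldman and Xiao, 2015). We follow the same two-stage plan. The new part is the first stage, where the dependence of the local sample size on $|\mathcal H|$ drops exponentially.

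### 3.2 Stability and private PAC learning

Our notion of agreement is a public-coin form of the global stability of Bun et al. (2020), who established it for classes of finite Littlestone dimension with a sample size depending on that dimension. Replicability (Impagliazzo et al., 2022) asks for agreement with high probability. For finite classes it can require nearly $(\log|\mathcal H|)^{3/2}$ examples (Larsen et al., 2026).

With a trusted curator and approximate privacy, Nissim et al. (2026) ask where the sample complexity lies between $d$ and $\log|\mathcal H|$. Moran and Yan (2026) give an upper bound nearly linear in the Littlestone dimension. Stemmer and Tsfadia (2026) give a lower bound of $\Omega(\log\log\log|\mathcal H|)$ at $d=2$. We address the corresponding question for the *local* sample size in FL. The question for a trusted curator is not settled here.

### 3.3 Sample compression and information

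A $\log\log|\mathcal H|$ dependence appears in the teaching and compression bounds of Moran et al. (2015), which have size $O(d2^d\log\log|\mathcal H|)$. They also apply the packing bound of Haussler (1995) repeatedly. A compression scheme, however, may return different hypotheses on different samples, whereas we need the same one. To obtain it we use the minimizer of a rate-distortion objective, familiar in learning theory from Xu and Raginsky (2017).

The remaining tools are standard. They are min-wise hashing (Broder, 1997), coupling by exponential clocks (see Li and Anantharam, 2021), $\varepsilon$-nets (Haussler and Welzl, 1987; Blumer et al., 1989), and one-bit frequency estimation (Bassily and Smith, 2015).

## 4 On the Agreement of Independent Clients

Call a hypothesis *good* for $D$ if its excess error is at most $\alpha/2$. A *local rule* is a map $G:\mathcal Z^m\to\mathcal H$. Put

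$$
A(G,D)=\max_{h\text{ good for }D}\ \Pr_{S\sim D^m}[G(S)=h].
$$

**Definition 4.1 (Agreement).** A random local rule $G$, whose law does not depend on $D$, has *agreement $\rho$* if $\mathbb E_G\,A(G,D)\ge\rho$ for every $D$ with $\mathrm{opt}_D\le1-\alpha/2$.

The excluded distributions are harmless, since every hypothesis is good for them.

### 4.1 Agreement from Nearly VC-Many Examples

**Theorem 4.1 (Agreement for General Classes).** For every $m\ge1$ there is a random local rule on $m$ examples with agreement $\rho$, where

$$
\ln\frac1\rho\ \le\ 2L\,e^{-m/(3d)}+(10d+5m)\ln\frac{24L}{\alpha}.
$$

The idea is as follows. By duality we may assume that $D$ is drawn from a known prior. Let $h$ be an accurate hypothesis that carries as little information about $D$ as possible. We reveal examples one at a time, each time choosing the most informative of $O(L/\alpha)$ fresh draws.

Suppose that the chosen example reveals only $t$ nats about $h$. Then the behavior of $h$ on $D$ can be described with about $dt$ nats, by the packing bound. Any further information that $h$ holds about $D$ could be erased without harming accuracy, so by minimality there is none. Hence each example reveals an $\Omega(1/d)$ fraction of the remaining information.

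A client cannot choose its examples. But each choice was among only $O(L/\alpha)$ draws, so a fraction $(\alpha/L)^{O(m)}$ of the clients hold a suitable sequence by chance. The full analysis is in Appendix B.

### 4.2 Agreement from a Constant Number of Examples

The *first-consistent rule* orders $\mathcal H$ uniformly at random. On a sample $S$, it outputs the first hypothesis that makes no error on $S$, or an arbitrary hypothesis if there is none.

**Theorem 4.2 (Agreement of the First-Consistent Rule).** For every integer $s\ge1$ there is

$$
m=O_s\!\left(\frac{(d\ln(2d/\alpha))^{s+1}}{\alpha}\right),
$$

depending only on $s,d,\alpha$, such that the first-consistent rule on $m$ examples has agreement $\rho$ with

$$
\ln\frac1\rho=O\!\left(sm\,\big(L^{1/(s+1)}+\ln m\big)\right).
$$

The analysis is in Appendix C.

## 5 On the Price of an Untrusted Server

### 5.1 From Agreement to a Private Protocol

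Each client applies a local rule to $m$ examples and keeps one more example for validation. It then uploads a noisy one-bit hash of the result.

**Theorem 5.1 (One-Bit Protocol).** Suppose that a random local rule on $m$ examples has agreement $\rho$. Then there is a one-round $\varepsilon$-locally private protocol that $(\alpha,\beta)$-learns $\mathcal H$, in which each client holds $m+1$ examples and sends one bit, and

$$
K=O\!\left(\frac{L\ln^2(2/\beta)}{\rho^4\alpha^2\varepsilon^2}\right).
$$

### 5.2 Trade-off Between Privacy, Utility and Efficiency

Combining the preceding theorems gives our main result. See Appendix D.

**Theorem 5.2 (Trade-off for Every Finite Class).** There is an absolute constant $C$ such that $\mathcal H$ is $(\alpha,\beta)$-learned by a one-round $\varepsilon$-locally private protocol, with one bit per client, in each of the following regimes.

**(a)** For any $m\ge1$, each client holds $m+1$ examples and

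$$
K\le\frac{\ln^2(2/\beta)}{\varepsilon^2}\cdot\exp\!\big(8L\,e^{-m/(3d)}\big)\cdot\Big(\frac L\alpha\Big)^{C(m+d)} .
$$

In particular, with $\lceil3d\ln L\rceil+1$ examples per client,

$$
K\le\frac{\ln^2(2/\beta)}{\varepsilon^2}\Big(\frac L\alpha\Big)^{O(d\ln L)} .
$$

**(b)** For any $s\ge1$ and $m$ as in Theorem 4.2, each client holds $m+1$ examples and

$$
K\le\frac{\ln^2(2/\beta)}{\varepsilon^2}\exp\!\Big(Csm\big(L^{1/(s+1)}+\ln m\big)\Big).
$$

**Remark:** In part (a) the local sample size does not depend on $\alpha$. The result therefore applies when no client has enough data to reach accuracy $\alpha$ alone.

### 5.3 Lower Bound Below the VC Dimension

The lower bound allows improper outputs and arbitrary finite message sets. It also allows sequential interaction, in which each client speaks once, using a randomizer chosen in view of the earlier messages.

**Theorem 5.3 (Lower Bound).** For every $d\ge2$ and prime $q\ge17$ there is a class of VC dimension $d$ and size $q^d$ with the following property. Suppose that an $\varepsilon$-locally private protocol with $1\le m<d$ examples per client attains error at most $1/4$ with probability at least $3/4$ on every realizable distribution. Then

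$$
K\ge\frac{|\mathcal H|^{1-m/d}}{18\,\varepsilon^2}.
$$

The class is the hyperplane example, and the argument is a standard one. We include it in Appendix E to have the bound in our model.

## 6 Discussions

**Implications for the value of a trusted curator.** Theorem 5.2 can be matched to the difficulty of each individual class, including infinite classes.

**Corollary 6.1 (Removing the Curator).** Let $\mathcal H$ be any class of VC dimension at most $d$, and let $\mathcal P$ be a family of distributions. Suppose that a proper learner with a trusted curator is $1$-differentially private at the user level and uses $n\ge2$ users, each holding any number of examples. Suppose that it attains excess error $\alpha/2$ with probability at least $1/2$ on every $D\in\mathcal P$. Then a one-round, one-bit, $\varepsilon$-locally private protocol attains excess error $\alpha$ with probability at least $3/4$ on every $D\in\mathcal P$. It uses $O(d\ln n)$ examples per client and $\varepsilon^{-2}(n/\alpha)^{O(d\ln n)}$ clients.

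With one example per client the corresponding overhead is exponential already at $d=2$. This follows from Theorem 5.3 and the $O(\log|\mathcal H|)$ upper bound for a trusted curator (Kasiviswanathan et al., 2011).

**Implications for statistical queries.** The protocol only needs approximate averages over clients.

**Corollary 6.2 (Learning from $m$-wise Queries).** With probability at least $3/4$, $\mathcal H$ can be learned properly and agnostically to excess error $\alpha$ from $Q$ non-adaptive $O(d\ln L)$-wise statistical queries of tolerance $1/Q$, where $Q=(L/\alpha)^{O(d\ln L)}$. For fixed $d,\alpha,s$, the same holds with $O(1)$-wise queries and $Q=\exp(O(L^{1/(s+1)}))$.

Both corollaries are proved in Appendix F.

**Implications for reconstruction attacks.** Zhang et al. (2023) measure leakage by a score in $[0,1]$ that compares recovered data with true data. In our protocol, each value of a client's bit has probability at most $(1+\varepsilon/2)/2$, whatever the data. Consequently the expected score of any attack on that client is at most $1+\varepsilon/2$ times its expected score when the bit is replaced by a fair coin.

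## 7 Conclusion and Future Work

The amount of local data that removes the exponential cost of an untrusted server is the VC dimension, in the worst case and up to a factor $\log\log|\mathcal H|$. At that point one round and one bit per client are enough.

Several questions remain. Our number of clients is quasi-polynomial in $\log|\mathcal H|$ and exponential in $d$, so the bounds are informative when $d$ is much smaller than $\log|\mathcal H|$. We do not know whether $O(d)$ examples per client and $(\log|\mathcal H|)^{O_d(1)}$ clients always suffice. The rule of Theorem 4.1 comes from a minimax argument and is not computationally efficient. Finally, all clients here sample from one distribution, and heterogeneous clients call for further work.

## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $d$, $L$ | upper bounds on the VC dimension and the log-cardinality of $\mathcal H$ |
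| $K$ | number of clients |
| $\varepsilon$, $\alpha$, $\beta$ | privacy loss, excess error, failure probability |
| $G$, $\rho$ | local rule and its agreement |
| $E_h$ | the set of examples $z$ with $\ell(h,z)=1$ |
| $H(\cdot)$, $I(\cdot\,;\cdot)$ | entropy and mutual information, in nats |

We use two published results.

**Lemma A.1 (Haussler, 1995).** For every distribution $Q$ on $\mathcal Z$ and $\kappa\in(0,1]$, there is a set $\mathcal N\subseteq\mathcal H$ of size at most $e(d+1)(2e/\kappa)^d\le(30/\kappa)^d$ such that every $h\in\mathcal H$ has some $g\in\mathcal N$ with $Q(E_h\triangle E_g)\le\kappa$.

**Lemma A.2 (Blumer et al., 1989).** There is an absolute constant $c_0\ge1$ with the following property. Let $\gamma\in(0,1/8]$ and $n(\gamma)=\lceil c_0(d/\gamma)\ln(1/\gamma)\rceil$. For any distribution $\nu$ and any set family of VC dimension at most $d$, with probability at least $0.9$, a sample of $n(\gamma)$ points from $\nu$ meets every set in the family of measure at least $\gamma$.

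Lemma A.2 applies to $\{E_g:g\in\mathcal H\}$ and, for fixed $h$, to $\{E_g\setminus E_h:g\in\mathcal H\}$. Indeed, a set of examples shattered by either family has distinct points, and these points are shattered by $\mathcal H$.

## Appendix B. Analysis for Theorem 4.1

Put

$$
\lambda=\frac{4L}\alpha,\qquad \eta=\frac1{6\lambda}=\frac{\alpha}{24L}\le\frac1{48},\qquad N=\lceil1/\eta\rceil .
$$

Fix a finitely supported prior on distributions, and let $D$ be drawn from it. We remove the prior at the end.

**The target hypothesis.** Among all joint laws of $(D,h)$ with $h\in\mathcal H$ and the given marginal for $D$, choose one that minimizes

$$
I(h;D)+\lambda\,\mathbb E\,\mathrm{exc}_D(h). \tag{2}
$$

A minimizer exists by compactness. Taking $h$ to be optimal for $D$ gives value at most $L$. So the minimizer has $\mathbb E\,\mathrm{exc}_D(h)\le\alpha/4$, and

$$
I(h;D)\le L,\qquad \Pr[h\text{ is good for }D]\ge\tfrac12. \tag{3}
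$$

**The selected examples.** We define $Z_j=(z_1,\dots,z_j)$ recursively, starting from the empty sequence. Given the joint law of $(D,h,Z)$ with $Z=Z_j$, put

$$
Q_Z(z)=\mathbb E[D(z)\mid Z],\qquad Q_{Z,h}(z)=\mathbb E[D(z)\mid Z,h],\qquad r(z)=\frac{Q_{Z,h}(z)}{Q_Z(z)},
$$

with $r(z)=0$ when $Q_Z(z)=0$. The function $r$ is determined by $(Z,h)$.

Draw $N$ fresh examples from $D$, and let $z_{j+1}$ be the first of them that maximizes $r$. Define the nonnegative integer

$$
T=\lceil\ln(1+r(z_{j+1}))\rceil .
$$

Given $(D,h,Z)$, the probability that $z_{j+1}=z$ is at most $N\,D(z)$. Therefore

$$
\Pr[Z_m=S\mid D,h]\le N^mD^m(S)\qquad\text{for all }S\in\mathcal Z^m. \tag{4}
$$

We track the information deficit $u_j=I(h;D)-I(h;Z_j)$. In the next two lemmas $j$ is fixed and $Z=Z_j$.

**Lemma B.1 (Progress).** $u_j-u_{j+1}\ge\mathbb ET-2$.

*Proof.* For fixed $Z$ and $z$, the average of $r(z)$ over $h\sim\Pr[\,\cdot\mid Z]$ is at most $1$. Hence $h\mapsto\Pr[h\mid Z]\,(1+r(z))/2$ has total mass at most $1$. Entropy is at most cross-entropy, so

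$$
H(h\mid Z,z_{j+1})\le H(h\mid Z)-\mathbb E\ln(1+r(z_{j+1}))+\ln2 .
$$

Thus $u_j-u_{j+1}=I(h;z_{j+1}\mid Z)\ge\mathbb ET-1-\ln2$. ∎

**Lemma B.2 (The Deficit Is Controlled by One Example).** $u_j\le3d\,\mathbb ET+d\ln(30/\eta^2)+2$.

*Proof.* For each value of $Z$ and each integer $t\ge0$, fix a cover from Lemma A.1 for $Q_Z$ with radius $\eta^2e^{-2t}$. Let $g_t$ be a nearest element to $h$ in this cover, with ties broken by a fixed order, and put $\Delta_t=E_h\triangle E_{g_t}$. Both $g_t$ and $\Delta_t$ are determined by $(Z,h)$, and

$$
Q_Z(\Delta_t)\le\eta^2e^{-2t}. \tag{5}
$$

Let $W=(Z,T,g_T)$. For each value $w$ of positive probability, let $Q_w(z)=\mathbb E[D(z)\mid W=w]$. For other $w$, let $Q_w$ be an arbitrary distribution.

Let $z$ be one more fresh example from $D$. Its conditional law given $(Z,h)$ is $Q_{Z,h}$, and its conditional law given $W$ is $Q_W$.

*Step 1: $h$ and $g_T$ are close under $D$.* Given $(D,h,Z)$, the example $z$ and the $N$ examples from which $z_{j+1}$ was chosen are i.i.d. If $r(z)>e^T$, then $z$ is the strict maximizer of $r$ among them. Hence

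$$
\Pr[r(z)>e^T]\le\frac1{N+1}\le\eta. \tag{6}
$$

For each fixed $t$, conditioning on $(Z,h)$ and using (5) gives

$$
\Pr[z\in\Delta_t,\ r(z)\le e^t]\le e^t\,\mathbb E\,Q_Z(\Delta_t)\le\eta^2e^{-t}.
$$

Summing over $t$ and adding (6), we obtain

$$
\Pr[z\in\Delta_T]\le\eta+2\eta^2\le2\eta. \tag{7}
$$

*Step 2: $h$ and $g_T$ are close under $Q_W$.* Define

$$
X_W=\{z':Q_W(z')>\eta^{-1}e^{2T}Q_Z(z')\}.
$$

By (5), $Q_W(\Delta_T\setminus X_W)\le\eta$. The set $X_W$ is determined by $W$, so $\mathbb E\,Q_W(X_W)=\Pr[z\in X_W]$.

If $z\in X_W$ and $r(z)\le e^T$, then the inequality

$$
Q_{(Z,t,g_t)}(z)>\eta^{-1}e^{t}\,Q_{Z,h}(z) \tag{8}
$$

holds for $t=T$. For fixed $t$, the distribution $Q_{(Z,t,g_t)}$ is determined by $(Z,h)$. The set of points satisfying (8) has $Q_{Z,h}$-measure at most $\eta e^{-t}$, because $Q_{(Z,t,g_t)}$ has total mass $1$. So (8) has probability at most $\eta e^{-t}$. Summing over $t$ and adding (6) gives $\Pr[z\in X_W]\le3\eta$. Therefore

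$$
\mathbb E\,Q_W(\Delta_T)\le4\eta. \tag{9}
$$

*Step 3: resampling.* Draw $D'$ from the conditional law of $D$ given $W$, independently of $h$ given $W$. Then $D'$ has the prior as its marginal, so $(D',h)$ is a competitor in (2). Since $g_T$ is determined by $W$, inequalities (9) and (7) give

$$
\begin{aligned}
\mathbb E\,\mathrm{err}_{D'}(h)=\mathbb E\,Q_W(E_h)&\le\mathbb E\,Q_W(E_{g_T})+4\eta\\
&=\Pr[z\in E_{g_T}]+4\eta\ \le\ \mathbb E\,\mathrm{err}_D(h)+6\eta .
\end{aligned}
$$

Also $\mathbb E\,\mathrm{opt}_{D'}=\mathbb E\,\mathrm{opt}_D$. Minimality in (2) and the data processing inequality now give

$$
I(h;D)\le I(h;D')+6\lambda\eta\le I(h;W)+1\le I(h;Z)+H(T)+H(g_T\mid Z,T)+1 .
$$

Comparison with the distribution $t\mapsto2^{-t-1}$ shows that $H(T)\le\mathbb ET+1$. Lemma A.1 shows that $H(g_T\mid Z,T)\le d\ln(30/\eta^2)+2d\,\mathbb ET$. The lemma follows because $2d+1\le3d$. ∎

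**Lemma B.3 (Geometric Decay).** $u_m\le Le^{-m/(3d)}+5d\ln(1/\eta)$.

*Proof.* Let $b=5d\ln(1/\eta)$. Since $\eta\le1/48$, we have $6d+d\ln(30/\eta^2)+2\le b$. Lemmas B.1 and B.2 then give $u_j\le3d(u_j-u_{j+1})+b$, that is,

$$
u_{j+1}-b\le\Big(1-\frac1{3d}\Big)(u_j-b).
$$

Iterate this inequality, starting from $u_0\le L$, which is part of (3). ∎

**Lemma B.4 (A Rule for the Prior).** There is a deterministic local rule $G$ with

$$
\mathbb E_D\,A(G,D)\ge\frac{e^{-2u_m}}{16N^{3m}} .
$$

*Proof.* Let $(\xi_g)_{g\in\mathcal H}$ be independent standard exponential variables. For a distribution $P$ on $\mathcal H$, let $\langle P\rangle$ be the minimizer of $\xi_g/P(g)$. If $P(g),P'(g)>0$, integrating over $\xi_g$ gives

$$
\Pr[\langle P\rangle=\langle P'\rangle=g]=\Bigg(\sum_{f\in\mathcal H}\max\Big\{\frac{P(f)}{P(g)},\frac{P'(f)}{P'(g)}\Big\}\Bigg)^{-1}\ge\frac{\min\{P(g),P'(g)\}}2. \tag{10}
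$$

Let $P_D$ be the law of $h$ given $D$, and let $P_S$ be its law given $Z_m=S$. If that event has probability zero, choose $P_S$ arbitrarily. Put $G(S)=\langle P_S\rangle$.

Whenever $\langle P_D\rangle$ is good, we have $A(G,D)\ge\Pr_{S\sim D^m}[G(S)=\langle P_D\rangle]$. Let $Y=\ln(P_D(h)/P_{Z_m}(h))$, with positive part $Y_+$ and negative part $Y_-$. By (10) and then (4),

$$
\begin{aligned}
\mathbb E_{\xi,D}\,A(G,D)&\ge\frac12\,\mathbb E_D\sum_{g\text{ good}}\sum_SD^m(S)\min\{P_D(g),P_S(g)\}\\
&\ge\frac1{2N^m}\,\mathbb E\big[\mathbf 1[h\text{ good}]\,e^{-Y_+}\big].
\end{aligned}
$$

We have $\mathbb EY=H(h\mid Z_m)-H(h\mid D)=u_m$. Inequality (4) also gives $\mathbb Ee^{-Y}\le N^m$. Hence

$$
\mathbb EY_-\le\mathbb E\ln(1+e^{-Y})\le\ln(2N^m),\qquad \mathbb EY_+\le u_m+\ln(2N^m).
$$

Let $p=\Pr[h\text{ good}]$, so $p\ge1/2$ by (3). Jensen's inequality, conditional on $h$ being good, gives

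$$
\mathbb E\big[\mathbf 1[h\text{ good}]\,e^{-Y_+}\big]\ge p\,e^{-\mathbb EY_+/p}\ge\tfrac12e^{-2\mathbb EY_+}\ge\frac{e^{-2u_m}}{8N^{2m}} .
$$

The claimed bound therefore holds on average over $\xi$, and so for some value of $\xi$. ∎

*Proof of Theorem 4.1.* Define $\rho$ by $\ln(1/\rho)=2Le^{-m/(3d)}+(10d+5m)\ln(1/\eta)$. Since $N\le2/\eta$ and $\eta\le1/48$, we have $16N^{3m}\le\eta^{-5m}$. By Lemmas B.3 and B.4, every finitely supported prior admits a rule with $\mathbb E_DA(G,D)\ge\rho$.

There are finitely many deterministic rules. Consider the convex hull of the vectors $(A(G,D))_G$ as $D$ ranges over all distributions. We have shown that it is disjoint from the open convex set of vectors whose coordinates are all below $\rho$. A separating functional must have nonnegative coefficients. Normalized to sum to one, these coefficients form a distribution on rules with $\mathbb E_GA(G,D)\ge\rho$ for every $D$. ∎

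## Appendix C. Analysis for Theorem 4.2

Let $B=\lceil L^{1/(s+1)}\rceil$ and $M=e^{B+1}$. Set $\gamma_s=\alpha/8$, $\eta_s=\alpha/4$ and $a_s=0$. For $i=s,\dots,1$, define

$$
k_i=n(\gamma_i),\qquad\gamma_{i-1}=\frac1{4k_i},\qquad\eta_{i-1}=\frac{\eta_i}{20\cdot2^Bk_i},\qquad a_{i-1}=a_i+\gamma_i,
$$

where $n(\cdot)$ is from Lemma A.2. Finally put $m=n(\gamma_0)$ and $\kappa=\eta_0/(10m)$. The recursion gives the stated bound on $m$. Since $\gamma_{i-1}\le\gamma_i/4$, every $a_i$ is at most $\alpha/4$.

Fix $D$ with $\mathrm{opt}_D\le1-\alpha/2$. By Lemma A.1, we can partition $\mathcal H$ into at most $(30/\kappa)^d$ *cells* such that $D(E_g\triangle E_h)\le2\kappa$ for $g,h$ in the same cell. Let $\mathcal F_t$ be the union of the cells of size at least $M^t$. Then $\mathcal F_0=\mathcal H$. Also $\mathcal F_{B^s}=\emptyset$, because $M^{B^s}>e^L$.

Let $\mathcal V_i(h)$ be the set of distributions $\nu$ with $\nu(E_h)=0$ and $\nu\le D/\eta_i$ pointwise. This set is convex and compact. If $\mathrm{exc}_D(h)\le\alpha/4$, it contains $D$ conditioned on the complement of $E_h$, since that complement has mass at least $\alpha/4$.

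**Definition C.1 (Gap).** A *gap at level $i$* is a triple $(t,h,\nu)$ with $h\in\mathcal F_t$, $\mathrm{exc}_D(h)\le a_i$ and $\nu\in\mathcal V_i(h)$, such that $\nu(E_g)\ge\gamma_i$ for every $g\in\mathcal F_{t+B^i}$.

There is a gap at level $s$: take $t=0$ and an optimal $h$.

**Lemma C.1 (Narrowing a Gap).** If there is a gap at level $i\ge1$, then there is a gap at level $i-1$.

*Proof.* Suppose that there is no gap at level $i-1$. Consider any $t'$ and any $g\in\mathcal F_{t'}$ with $\mathrm{exc}_D(g)\le a_{i-1}$. For every $\nu'\in\mathcal V_{i-1}(g)$, some $f\in\mathcal F_{t'+B^{i-1}}$ has $\nu'(E_f)<\gamma_{i-1}$. By the minimax theorem, there is a distribution $p_{t',g}$ on $\mathcal F_{t'+B^{i-1}}$ with $\mathbb E_{f\sim p_{t',g}}\nu'(E_f)\le\gamma_{i-1}$ for all such $\nu'$. Define the exceptional set

$$
X_{t',g}=\Big\{z\notin E_g:\ \Pr_{f\sim p_{t',g}}[z\in E_f]>\gamma_{i-1}\Big\}.
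$$

Then $D(X_{t',g})<\eta_{i-1}$. Otherwise $D$ conditioned on this set would belong to $\mathcal V_{i-1}(g)$ and violate the last bound.

Now let $(t,h,\nu)$ be a gap at level $i$, and put $t_j=t+jB^{i-1}$. Draw $k_i$ points from $\nu$ and $k_i$ points from $D$. Let $P$ be the set of drawn points that lie outside $E_h$.

We run a walk $g_0=h,g_1,\dots,g_B$ that maintains $g_j\in\mathcal F_{t_j}$ and $E_{g_j}\cap P=\emptyset$. At step $j<B$:

- Halt if $\mathrm{exc}_D(g_j)>a_{i-1}$.
- Otherwise, halt if $P$ meets $X_{t_j,g_j}$.
- Otherwise, draw $g_{j+1}$ from $p_{t_j,g_j}$ conditioned on $E_{g_{j+1}}\cap P=\emptyset$.

In the last case the conditioning event has probability at least $1-2k_i\gamma_{i-1}=1/2$.

Compare this with the walk that omits the second halting test and the conditioning. That walk is independent of $P$. For every $P$, each path of length $j$ is at most $2^j$ times as likely under our walk as under the independent one. A fixed set of $D$-measure below $\eta_{i-1}$ meets $P$ with probability at most $2k_i\eta_{i-1}/\eta_i$. So the probability of ever halting at the second test is at most

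$$
\sum_{j<B}2^j\cdot\frac{2k_i\eta_{i-1}}{\eta_i}\le0.1 .
$$

By Lemma A.2, with probability at least $0.8$ every $g$ with $E_g\cap P=\emptyset$ satisfies both $D(E_g\setminus E_h)<\gamma_i$ and $\nu(E_g)<\gamma_i$. On this event every $g_j$ has excess error at most $a_i+\gamma_i=a_{i-1}$, so the walk never halts at the first test.

Hence, with positive probability, the walk reaches $g_B\in\mathcal F_{t+B^i}$ with $\nu(E_{g_B})<\gamma_i$. This contradicts the gap at level $i$. ∎

*Proof of Theorem 4.2.* By Lemma C.1 there is a gap $(t,h,\nu)$ at level $0$. Let $\mathcal C$ be the cell of $h$, and let $\mathcal U=\mathcal H\setminus\mathcal F_{t+1}$. Since $\nu(E_h)=0$, we have $h\notin\mathcal F_{t+1}$, and so $\mathcal C\subseteq\mathcal U$. Moreover,

$$
|\mathcal C|\ge M^t,\qquad|\mathcal U|\le(30/\kappa)^dM^{t+1}.
$$

Let $h^*$ be the first element of $\mathcal U$ in the random order. With probability at least $(\kappa/30)^d/M$, it lies in $\mathcal C$. Fix such an order. Then $h^*$ is good, because its excess error is at most $\alpha/4+2\kappa$. Also $\nu(E_{h^*})\le2\kappa/\eta_0=1/(5m)$.

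Draw $S\sim\nu^m$. With probability at least $0.8$, the hypothesis $h^*$ is consistent with $S$. With probability at least $0.9$, no member of $\mathcal F_{t+1}$ is consistent with $S$, by Lemma A.2. When both events occur, the rule outputs $h^*$. Since $D^m\ge\eta_0^m\nu^m$ pointwise,

$$
\mathbb E_GA(G,D)\ge\frac{0.7\,\eta_0^m\,(\kappa/30)^d}{M}.
$$

Finally, $m$ is at least each of $d$, $8/\alpha$ and $k_1,\dots,k_s$. So $\ln(1/\eta_0)=O(s(B+\ln m))$, and the theorem follows. ∎

## Appendix D. Analysis for Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Put

$$
\theta=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad\tau=\frac{\alpha\rho}{32},\qquad R=\Big\lceil\frac2\rho\ln\frac2\beta\Big\rceil,\qquad n=\Big\lceil\frac{2}{\theta^2\tau^2}\ln\frac{8R|\mathcal H|}\beta\Big\rceil .
$$

**Protocol.** The public string contains independent copies $G_1,\dots,G_R$ of the rule. For each client $k$, it also contains an independent uniformly random function $\sigma_k:\mathcal H\to\{-1,1\}$. The $K=2Rn$ clients are divided into groups of size $n$, indexed by $(i,b)\in\{1,\dots,R\}\times\{0,1\}$.

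Client $k$ in group $(i,b)$ holds $(S,z)\in\mathcal Z^m\times\mathcal Z$. It computes $g=G_i(S)$ and

$$
v_k=\begin{cases}\sigma_k(g)&\text{if }b=0,\\ \sigma_k(g)\,\ell(g,z)&\text{if }b=1.\end{cases}
$$

It sends $y_k\in\{-1,1\}$ with $\Pr[y_k=1]=(1+\theta v_k)/2$.

For each $i$ and $h$, the server averages $\sigma_k(h)y_k/\theta$ over group $(i,0)$ to obtain $\widehat p_{i,h}$, and over group $(i,1)$ to obtain $\widehat e_{i,h}$. Among the pairs $(i,h)$ with $\widehat p_{i,h}\ge\rho/4$, it selects one minimizing $\widehat e_{i,h}/\widehat p_{i,h}$ and outputs its hypothesis. If there is no such pair, it outputs any hypothesis.

**Privacy.** Each message has probability between $(1-\theta)/2$ and $(1+\theta)/2$. The ratio of these numbers is $e^\varepsilon$.

**Utility.** If $\mathrm{opt}_D>1-\alpha/2$, every output is acceptable, so assume otherwise. Let $p_{i,h}=\Pr_S[G_i(S)=h]$. Since $A\le1$, each rule satisfies $A(G_i,D)\ge\rho/2$ with probability at least $\rho/2$. Therefore, with probability at least $1-\beta/2$, some $i$ and some good $h$ have $p_{i,h}\ge\rho/2$.

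Fix the rules. We have $\mathbb E\,\sigma_k(h)\sigma_k(g)=\mathbf 1[g=h]$, and $z$ is independent of $S$. So $\widehat p_{i,h}$ has mean $p_{i,h}$, and $\widehat e_{i,h}$ has mean $p_{i,h}\,\mathrm{err}_D(h)$. Each is an average of $n$ independent variables in $[-1/\theta,1/\theta]$. By Hoeffding's inequality, with probability at least $1-\beta/2$, all $2R|\mathcal H|$ estimates are within $\tau$ of their means.

On these two events the good pair passes the threshold $\rho/4$. Every pair that passes satisfies

$$
\Big|\frac{\widehat e_{i,h}}{\widehat p_{i,h}}-\mathrm{err}_D(h)\Big|\le\frac{2\tau}{\rho/4}=\frac\alpha4 .
$$

The output therefore has excess error at most $\alpha/2+2\cdot\alpha/4=\alpha$.

**Efficiency.** We have $\varepsilon/3\le\theta\le\varepsilon/2$ and $\ln(8R|\mathcal H|/\beta)=O(L\ln(2/\beta)/\rho)$. This gives the stated bound on $K=2Rn$. ∎

*Proof of Theorem 5.2.* Substitute the agreement from Theorem 4.1 into Theorem 5.1 for part (a), and the agreement from Theorem 4.2 for part (b). In part (a), the remaining factors are absorbed into the power of $L/\alpha\ge2$. In part (b), they are absorbed into the exponential, because $m\ge8/\alpha$ and $\ln L\le(s+1)L^{1/(s+1)}$. For $m=\lceil3d\ln L\rceil$ we have $Le^{-m/(3d)}\le1$, which gives the special case in part (a). ∎

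## Appendix E. Analysis for Theorem 5.3

Let $\mathcal X=\mathbb F_q^d\times\mathbb F_q$, and for $c\in\mathbb F_q^d$ let $h_c(a,b)=\mathbf 1[\langle c,a\rangle=b]$. This class has $q^d$ members.

The points $(e_1,0),\dots,(e_d,0)$ are shattered. Among any $d+1$ points that are all positive for some $h_c$, one vector $a$ lies in the span of the others. Every hypothesis that is positive on the other points is then positive on that one. So the VC dimension is $d$.

Define $D_c$ as follows. Draw a uniform nonzero $a$ and a fair label. Output the point $(a,\langle c,a\rangle)$ if the label is $1$, and $(a,\langle c,a\rangle+1)$ if it is $0$. This distribution is realized by $h_c$. Let $c$ be uniform.

**Lemma E.1.** If $S\sim D_c^m$ with $m<d$, then every real function $\varphi$ satisfies

$$
\mathrm{Var}_c\big(\mathbb E[\varphi(S)\mid c]\big)\le q^{m-d}\,\mathrm{Var}\,\varphi(S).
$$

*Proof.* Expand $f(c)=\mathbb E[\varphi\mid c]-\mathbb E\varphi$ in additive characters as $\sum_{w\ne0}\widehat f(w)\chi_w(c)$. Let $V$ be the span of the vectors $a$ in $S$. It is independent of $c$. Given $S$, the vector $c$ is uniform on a coset of $V^\perp$. Hence $\mathbb E[f\mid S]=\sum_{w\in V\setminus\{0\}}\widehat f(w)\chi_w(c)$.

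By symmetry, each $w\ne0$ lies in $V$ with probability at most $(q^m-1)/(q^d-1)\le q^{m-d}$. Parseval's identity gives $\mathbb E\big[\mathbb E[f\mid S]^2\big]\le q^{m-d}\,\mathbb Ef^2$. By Cauchy-Schwarz,

$$
\mathbb Ef^2=\mathbb E\big[\mathbb E[f\mid S]\,(\varphi-\mathbb E\varphi)\big]\le\sqrt{q^{m-d}\,\mathbb Ef^2\cdot\mathrm{Var}\,\varphi}\,,
$$

which proves the lemma. ∎

*Proof of Theorem 5.3.* Let $R(y\mid S)$ be an $\varepsilon$-locally private randomizer. Put $R_c(y)=\mathbb E[R(y\mid S)\mid c]$ and $\bar R(y)=\mathbb E_cR_c(y)$. Privacy gives

$$
|R(y\mid S)-\bar R(y)|\le(e^\varepsilon-1)\bar R(y),\qquad R_c(y)\ge e^{-\varepsilon}\bar R(y).
$$

By Lemma E.1 and $\varepsilon\le1$,

$$
\mathbb E_c\,\mathrm{KL}(\bar R\,\|\,R_c)\le\mathbb E_c\sum_y\frac{(\bar R(y)-R_c(y))^2}{R_c(y)}\le e^\varepsilon(e^\varepsilon-1)^2q^{m-d}\le9\varepsilon^2q^{m-d}.
$$

Let $P_c$ be the joint law of the public string, the transcript and the output under $D_c$. Let $P_0$ be their law when every message is instead drawn from the corresponding $\bar R$. The law $P_0$ does not depend on $c$, so the chain rule gives

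$$
\mathbb E_c\,\mathrm{KL}(P_0\,\|\,P_c)\le9K\varepsilon^2q^{m-d}.
$$

For a fixed predictor, the error under $D_c$ has mean $1/2$ over $c$. Its variance is at most $q^{1-d}/4$, by Lemma E.1 with one example. By Chebyshev's inequality, under $P_0$ the output has error at most $1/4$ on $D_c$ with probability at most $4q^{1-d}\le1/4$, on average over $c$. Under $P_c$ this probability is at least $3/4$.

Thus $\mathbb E_c\,\mathrm{TV}(P_0,P_c)\ge1/2$. The inequalities of Pinsker and Jensen give $\mathbb E_c\,\mathrm{KL}(P_0\,\|\,P_c)\ge1/2$. Hence $K\ge q^{d-m}/(18\varepsilon^2)$. ∎

## Appendix F. Analysis for Corollaries 6.1 and 6.2

*Proof of Corollary 6.1.* We use the representation argument of Beimel et al. (2013). Let $\pi$ be the output law of the given learner on one fixed input. By group privacy, for every $D\in\mathcal P$, the hypotheses of excess error at most $\alpha/2$ have $\pi$-measure at least $e^{-n}/2$.

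Use the public string to draw a class $\mathcal H'$ of $\lceil5e^n\rceil$ independent samples from $\pi$. With probability at least $1-e^{-5/2}>7/8$, it contains such a hypothesis. It has VC dimension at most $d$, and $\ln|\mathcal H'|\le n+2$. Apply Theorem 5.2(a) to $\mathcal H'$ with $L=n+2$, accuracy $\alpha/2$ and $\beta=1/8$. ∎

*Proof of Corollary 6.2.* Take the protocol of Appendix D with $\varepsilon=1$ and $\beta=1/4$. Once the public string is fixed, each $v_k$ is a function of $m+1$ examples with values in $[-1,1]$. Query its mean with tolerance $\tau/2$, and use the answer in place of $y_k/\theta$.

With exact answers, each estimate has the same mean as before, and is an average of $n$ independent variables in $[-1,1]$, the randomness being the functions $\sigma_k$. Since $\theta\le1/2$, Hoeffding's inequality puts all these averages within $\tau/2$ of their means with probability at least $1-\beta/2$. The tolerance adds at most $\tau/2$. The utility argument is therefore unchanged, and Theorems 4.1 and 4.2 give the two stated bounds. ∎
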